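\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theo}{Theorem}
\newtheorem{obs}{Remark}
\newtheorem{propo}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{example}{Example}
\newtheorem{assum}{Assumption}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sq}[1]{\lceil #1\rfloor^{1/2}}

\begin{document}
\title{Super Twisting Lyapunov Redesign for Stabilizable Linear State-Delay Systems with Matched Lipschitz Uncertainty in the Past State and Input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gomez, Cruz-Ancona and Fridman stabilized uncertain linear state-delay systems by a continuous super twisting control. They assumed a Lyapunov-Krasovskii functional of a special form, and an uncertainty whose non-vanishing part is constant along the input directions. We remove both hypotheses. The nominal system need only be stabilizable. The matched uncertainty may contain a functional of the past state and input, with unknown delays not exceeding a known $h$. This functional must be locally Lipschitz in time and state with known bounds, and have a known Lipschitz constant $\mu<1$ in the input for the maximum norm. A variable gain super twisting state feedback then gives global exponential convergence, and finite-time sliding if past inputs do not enter the uncertainty. If they do enter, this controller can fail to slide, but a rate-limited modification enforces sliding from any prescribed time larger than $h$, for all continuous initial data. Stabilizability and $\mu<1$ are necessary for this uncertainty class, and no time below $h$ can be guaranteed by controls that are absolutely continuous during sliding.
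\end{abstract}

\section{Problem statement}
The object of this note is the system
\begin{equation}
\label{ec:sys}
\begin{split}
\dot x(t)&=\cA x_t+B(u(t)+\delta(t)),\quad t\ge0,\qquad \cA x_t:=\sum_{j=0}^mA_jx(t-h_j),\\
x(t)&=\varphi(t),\quad u(t)=\psi(t),\quad t\in[-h,0].
\end{split}
\end{equation}
The state $x(t)\in\R^n$ is measured, the initial functions $\varphi,\psi$ are continuous, and $B\in\R^{n\times k}$ has rank $k$. The matrices and the delays $0=h_0<\dots<h_m\le h$ are known, and $h>0$. The uncertainty $\delta$ may depend on time and on the values of $x$ and $u$ on $[t-h,t]$. We look for a \textit{continuous} control that brings a sliding variable to zero in finite time and the state to the origin.

Lyapunov redesign (LR) \cite{Gutman1979,Thowsen1983} obtains a robust control from a Lyapunov function or functional of the nominal closed loop. Its classical form is discontinuous, and boundary layer approximations give only ultimate boundedness.

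\textit{Super twisting based LR}. Gomez, Cruz-Ancona and Fridman \cite{GCF} overcame this by combining LR with the variable gain super twisting algorithm (STA) \cite{Levant1993,Gonzalez2012}. Their Theorem~1 gives finite-time reaching of the manifold $B^TPx=0$ and asymptotic convergence to the origin. Besides known bounds on the uncertainty, it needs two hypotheses.
\begin{itemize}
\item[(H1)] For some feedback $\cK x_t=\sum_jK_jx(t-h_j)$ there is a functional
\begin{equation}
\label{ec:LK}
V(\phi)=\phi^T(0)P\phi(0)+\sum_{j=1}^m\int_{-h_j}^0F_j(\theta,\phi(\theta))\,d\theta,
\end{equation}
with $P>0$, continuous $F_j$ and the usual positive quadratic bounds, such that $\dot V\le-\alpha_3\|x(t)\|^2$, $\alpha_3>0$, along $\dot x=(\cA+B\cK)x_t$.
\item[(H2)] The uncertainty is the sum of a term vanishing on the manifold and a smooth function $\delta_z$ of $t,x(t),\dots,x(t-h_m)$ with $\frac{\partial\delta_z}{\partial x(t-h_j)}B=0$ for every $j$.
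\end{itemize}
Hypothesis (H1) fails for some stabilizable systems, see Section~\ref{sec:ex}. Hypothesis (H2) already excludes $\dot x=u+\delta$ with $\delta=cx(t-h)$, $c\neq0$. Its role is to keep the control out of $\dot\delta_z$. Otherwise the gains have to dominate a quantity that depends on the gains, which is known as the algebraic loop.

\textit{State and input dependent uncertainty}. Without delays, the algebraic loop was treated in \cite{Castillo2018,Haimovich2022} for scalar systems and in \cite{Moreno2022} for multivariable ones. Polytopic linear systems are covered by the LMI designs of \cite{Geromel2025,Nunes2026}. Several of these works admit uncertain input matrices that we do not, but their uncertainties have no memory. For delay systems, \cite{Pinto2025} uses an STA observer and a discontinuous control under a known measurement delay, and \cite{Athmouni2026} uses an integral sliding surface under a sufficient LMI condition. We know of no STA result that covers every stabilizable system \eqref{ec:sys} with locally Lipschitz functional uncertainty, or that admits delayed inputs in the uncertainty.

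\textit{Contribution}. We replace (H1) by the spectral condition for stabilizability.
\begin{assum}
\label{ass:stab}
For every complex $s$ with $\re s\ge0$,
\begin{equation}
\label{ec:rank}
\rank\begin{pmatrix}sI-\sum_{j=0}^mA_je^{-sh_j}&\;B\end{pmatrix}=n.
\end{equation}
\end{assum}
We drop (H2) by adding to the uncertainty of \cite{GCF} a functional $\Delta(t,x_t,u_t)$ with known local Lipschitz bounds and gain $\mu<1$ in $u_t$ (Assumption~\ref{ass:delta}). Under these two assumptions we prove the following.
\begin{enumerate}
\item An STA with explicit gains, and with no nominal control term, gives global exponential convergence. It slides after a finite time if $\Delta$ involves no past inputs (Theorem~\ref{th:sta}). This case contains the systems of \cite{GCF} (Remark~\ref{rem:class}).
\item An STA followed by a rate limiter slides from any prescribed time $T>h$, for all initial data, also when $\Delta$ involves past inputs (Theorem~\ref{th:fixed}).
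\end{enumerate}
Theorem~\ref{th:sharp} shows that neither Assumption~\ref{ass:stab} nor $\mu<1$ can be weakened, and that the restriction on past inputs in Theorem~\ref{th:sta} is real.

Taking the manifold from a Lyapunov function is the idea of \cite{Su1996,GCF}. We apply it to functionals with prescribed derivative \cite{Kharitonov2003}; see \cite{Rodriguez2015} for related work on LR. Our main tool is a piecewise linear Lyapunov function for the STA, written in the coordinates of \cite{MorenoOsorio2012,Gonzalez2012}. It shows that an overdamped STA passes a bounded, non-smooth perturbation to its output with a gain arbitrarily close to one, however fast its gains increase. A Razumikhin type argument then closes the loop. Proving convergence first and sliding afterwards, with a redefined error, follows the pattern of \cite{Geromel2025}.

Section~\ref{sec:main} contains the STA design, and Section~\ref{sec:fixed} the prescribed-time design and the converse results. An example and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:conc}. Two auxiliary propositions are proved in the Appendix.

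Throughout, $\|\cdot\|$ is the \textit{maximum} norm of a vector, its supremum over $[-h,0]$ for an element of $C_n:=C([-h,0],\R^n)$, or the induced operator norm. We write $x_t(\theta)=x(t+\theta)$, $X(t):=\max_{-h\le s\le t}\|x(s)\|$ and $\ln_+c:=\ln\max\{1,c\}$. The Lipschitz constant of $\phi$ is $\Lip\phi$. Scalar functions act on vectors componentwise, $\sign0=[-1,1]$, and $\sq{\sigma}=|\sigma|^{1/2}\sign\sigma$. Differential equations and inclusions hold almost everywhere. Uniqueness of solutions is not assumed.

\section{Continuous Lyapunov redesign for stabilizable delay systems}
\label{sec:main}

We first isolate what is needed from a sliding variable.

\begin{defi}
Let $\cC:C_n\to\R^k$ be bounded and linear. We call $w(t)=\cC x_t$ a \textit{sliding variable of rate} $\gamma>0$ if there are a bounded linear $\cF:C_n\to\R^k$ and $c_0\ge1$ with the following property. Along every solution of $\dot x=\cA x_t+Bf$, $x_0=\varphi$, with $f$ measurable and locally bounded, $w$ is locally absolutely continuous and
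\begin{align}
\dot w(t)&=\cF x_t+f(t),\label{ec:wdot}\\
e^{\gamma t}\|x_t\|&\le c_0\max\Big\{\|\varphi\|,\ \max_{0\le s\le t}e^{\gamma s}\|w(s)\|\Big\}.\label{ec:iss}
\end{align}
\end{defi}
A sliding variable of rate $\gamma$ also has every smaller positive rate.

\begin{propo}
\label{prop:w}
(a) If \eqref{ec:rank} holds for $\re s\ge-\gamma$, with $\gamma>0$, there is a sliding variable of rate $\gamma$, given by \eqref{ec:C}. Under Assumption~\ref{ass:stab} this applies to every small $\gamma>0$.

(b) Under (H1), $w=(B^TPB)^{-1}B^TPx(t)$ is a sliding variable of some rate.
\end{propo}

Fix a sliding variable $w$, and let
\begin{equation*}
\xi_1(\sigma):=\sq{\sigma}+\sigma,\qquad \xi_2(\sigma):=\tfrac12\sign\sigma+\tfrac32\sq{\sigma}+\sigma .
\end{equation*}

\begin{assum}
\label{ass:delta}
The uncertainty has the form
\begin{equation*}
\delta(t)=d(t,x_t)+\delta_z(t,x_t)+\Delta(t,x_t,u_t).
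\end{equation*}
There are a known $\mu\in[0,1)$ and a known locally Lipschitz $\rho:[0,\infty)^2\to[1,\infty)$, nondecreasing in each argument, for which the following holds with $\ell(t):=\rho(t,X(t))$.
\begin{enumerate}
\item $d(t,\phi)$ is measurable in $t$, continuous in $\phi$, and $\|d(t,\phi)\|\le\rho(t,\|\phi\|)\|\xi_1(\cC\phi)\|$.
\item $\delta_z$ is continuous. Along the solutions of \eqref{ec:sys} it is locally absolutely continuous, with $\|\dot\delta_z\|\le\ell(t)$.
\item For $\|\phi\|,\|\phi'\|\le R$, $\chi,\chi'\in C_k$ and $0\le t'\le t$,
\begin{align}
\|\Delta(t,\phi,\chi)-\Delta(t,\phi',\chi')\|&\le\rho(t,R)\|\phi-\phi'\|+\mu\|\chi-\chi'\|,\label{ec:lip1}\\
\|\Delta(t,\phi,\chi)-\Delta(t',\phi,\chi)\|&\le\rho(t,R)(1+\Lip\phi)(t-t'),\label{ec:lip2}
\end{align}
where \eqref{ec:lip2} is required only for Lipschitz $\phi$.
\end{enumerate}
\end{assum}
Enlarging $\rho$, we always take $\rho\ge\|\cF\|$. We write $d(t)$ and $\delta_z(t)$ for the values along a solution.

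\begin{obs}
\label{rem:class}
The setting of \cite{GCF} is the case $\Delta=0$ with $w$ from Proposition~\ref{prop:w}(b), which defines the same manifold. Indeed, Assumption~4 of \cite{GCF} gives items 1 and 2 for a suitable $\rho$. Here we take its gain-defining bounds $\rho_1,\rho_2$ to be bounded on bounded sets of times and delayed states. The new term $\Delta$ may depend on all state components, with any growth. It may contain distributed delays, unknown time-varying state delays of bounded rate, and unknown constant input delays.
\end{obs}

Since $\mu<1$, after reducing $\gamma$ if necessary we can choose $\varepsilon\in(0,1/2]$ with
\begin{equation}
\label{ec:eps}
\mu e^{\gamma h}\le1-2\varepsilon .
\end{equation}
Set
\begin{equation*}
a:=1-\varepsilon,\qquad b:=\frac{\varepsilon^2}{16},\qquad\nu:=\frac{1-3\varepsilon/2}{a}=1-\frac{\varepsilon}{2a},
\end{equation*}
so that $a,\nu\in[1/2,1)$. By the STA with input $\sigma$, output $v$ and nondecreasing, locally Lipschitz gain $g>0$ we mean
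\begin{equation}
\label{ec:sta}
v=-2g\,\xi_1(\sigma)+\zeta,\qquad\dot\zeta\in-(1-a^2)g^2\xi_2(\sigma)+\dot g\,\xi_1(\sigma).
\end{equation}
The last term is the Stieltjes integral $\int\xi_1(\sigma)\,dg$ against a known monotone signal, so it requires no differentiation. A different correction involving the gain derivative appears in \cite{Edwards2016}. The control law is
\begin{equation}
\label{ec:control}
u=v,\qquad\sigma=w,\qquad g(t)=\kappa\,\ell(t),\qquad\kappa\ge\frac{c_0+\gamma}{b},
\end{equation}
with $\zeta(0)$ chosen so that $u(0)=\psi(0)$. The signal $u$ is continuous.

Local solutions exist by Tonelli's method. Retard by $1/j$ the upper limit in the integral equation for $x$. On a short interval the resulting $x$, $g$ and $\zeta$ are Lipschitz uniformly in $j$. Along a subsequence they converge uniformly, while $\dot g$ and the sign terms converge weakly. The limit is a solution because $\sign$ has a closed graph and convex values. Consequently a solution can be continued as long as $x$ and $u$ stay bounded.

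Given a reference signal $u_*$, we use the Lyapunov functions
\begin{equation}
\label{ec:W}
W_i:=\Big|\frac{v_i-u_{*i}}{g}+\xi_1(\sigma_i)\Big|+a|\xi_1(\sigma_i)|,\qquad W:=\max_{1\le i\le k}W_i .
\end{equation}
They satisfy
\begin{equation}
\label{ec:Wb}
\|\sigma\|\le\|\xi_1(\sigma)\|\le W/a,\qquad\|v-u_*\|\le gW/a .
\end{equation}
Proposition~\ref{prop:sta} in the Appendix states that, if $\dot\sigma=v-u_*+\omega$, then $W$ cannot reach a positive envelope $r(t)$ from below as long as
\begin{equation}
\label{ec:barrier}
\|\omega\|\le\nu gr,\qquad\|\dot u_*\|\le bg^2,\qquad\dot r\ge-bg(1+r).
\end{equation}

Identify vectors with constant functions. Let $u^0\in\R^k$ be the fixed point of the contraction $u\mapsto-\delta_z(0)-\Delta(0,0,u)$, and put
\begin{equation*}
N:=\|\varphi\|+2\|\xi_1(w(0))\|+\|\psi-u^0\|,\qquad c_1:=2c_0\|\cA-B\cF\|+3\|B\| .
\end{equation*}
The controller does not use $u^0$ or $N$.

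\begin{theo}
\label{th:sta}
Let Assumption~\ref{ass:stab} hold, let $w$ be a sliding variable of rate $\gamma$, and let Assumption~\ref{ass:delta} and \eqref{ec:eps} hold. Then every maximal solution of \eqref{ec:sys}, \eqref{ec:sta}, \eqref{ec:control} is defined for all $t\ge0$ and has the following properties.

(i) $\|x_t\|\le2c_0Ne^{-\gamma t}$ for all $t\geq0$.

(ii) If $\Delta$ depends on $u_t$ at most through $u(t)$, then $w(t)=0$ for all
\begin{equation*}
t\ge t_0+\frac{\ln(1+2N)}{b\kappa},\qquad\text{where}\quad t_0:=h+\frac1\gamma\ln_+\frac{48c_1N}{\varepsilon^3\kappa}.
\end{equation*}
If in addition $\varphi$ is Lipschitz and $\varepsilon^3\kappa\ge48\max\{c_1N,\Lip\varphi\}$, the same holds with $t_0=0$.
\end{theo}

\begin{IEEEproof}
We compare $u$ first with the input that would hold the system at the origin, and then with the equivalent control. Since $\ell,c_0\ge1$, the choice of $\kappa$ gives
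\begin{equation}
\label{ec:kappa}
\frac{1+2c_0}{\kappa}\le\frac\varepsilon2,\qquad\frac\ell\varepsilon\le\frac{bg^2}2,\qquad bg\ge b\kappa\ge1+\gamma .
\end{equation}

\textit{Step 1: the reference.} Fix a solution. Let $u_*=u^0$ on $[-h,0]$ and
\begin{equation*}
u_*(t)=-\delta_z(t)-\Delta(t,0,(u_*)_t),\qquad t\ge0 .
\end{equation*}
On each compact interval the right side is a contraction on the continuous extensions of the constant history, so $u_*$ is well defined. Let $o(\eta)$ be the modulus of continuity of $u_*$ on $[-h,t]$. Assumption~\ref{ass:delta} gives $o(\eta)\le2\ell(t)\eta+\mu\,o(\eta)$. Since $1-\mu\ge2\varepsilon$, the function $u_*$ is locally Lipschitz with $\|\dot u_*\|\le\ell/\varepsilon\le bg^2$.

\textit{Step 2: exponential convergence.} Put $y=u-u_*$. By \eqref{ec:wdot}, $\dot w=y+\omega$, where
\begin{equation*}
\omega=d+\cF x_t+\Delta(t,x_t,u_t)-\Delta(t,0,(u_*)_t).
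\end{equation*}
Take $r(t)=r_0e^{-\gamma t}$ with $r_0>N$. As $g\ge1$, we have $W(0)\le N<r_0$. Suppose that $W$ first reaches $r$ at $t_1$. For $t\le t_1$, inequalities \eqref{ec:Wb} and \eqref{ec:iss}, the monotonicity of $g$ and the bounds $\|\varphi\|,\|y_0\|\le r_0$ give
\begin{equation}
\label{ec:apriori}
\|\xi_1(w(t))\|\le\frac{r(t)}a,\qquad\|x_t\|\le\frac{c_0r(t)}a,\qquad\|y_t\|\le\frac{e^{\gamma h}g(t)r(t)}a .
\end{equation}
Hence, by \eqref{ec:lip1}, \eqref{ec:eps} and \eqref{ec:kappa},
\begin{equation*}
\|\omega\|\le\ell\|\xi_1(w)\|+2\ell\|x_t\|+\mu\|y_t\|\le\frac{gr}a\Big(\frac{1+2c_0}\kappa+1-2\varepsilon\Big)\le\nu gr .
\end{equation*}
Also $\dot r=-\gamma r\ge-bg(1+r)$. Thus \eqref{ec:barrier} holds on $[0,t_1]$, and Proposition~\ref{prop:sta} gives $W(t_1)<r(t_1)$, a contradiction.

So \eqref{ec:apriori} holds as long as the solution exists. It bounds $x$, hence $g$, and hence $u$, on bounded intervals. The solution is therefore global. Letting $r_0\downarrow N$ we obtain (i), together with
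\begin{equation}
\label{ec:decay}
W(t)\le Ne^{-\gamma t},\qquad\|\dot w(t)\|\le3g(t)Ne^{-\gamma t},\qquad\|\dot x(t)\|\le c_1g(t)Ne^{-\gamma t}.
\end{equation}
The last bound uses
\begin{equation}
\label{ec:xdot}
\dot x=(\cA-B\cF)x_t+B\dot w .
\end{equation}

\textit{Step 3: finite-time sliding.} For either choice of $t_0$, \eqref{ec:decay} shows that $x$ has Lipschitz constant at most $\Lambda(t):=\varepsilon^3\kappa g(t)/48$ on $[t_0-h,t]$. For $t\ge t_0$ let $u_e(t)\in\R^k$ be the unique solution of
\begin{equation*}
u_e=-\delta_z(t)-\cF x_t-\Delta(t,x_t,u_e).
\end{equation*}
By Assumption~\ref{ass:delta}, part (i) and \eqref{ec:kappa}, $u_e$ is locally Lipschitz and
\begin{equation*}
\|\dot u_e\|\le\frac{\ell(2+3\Lambda)}{1-\mu}\le\frac\ell\varepsilon+\frac{bg^2}2\le bg^2,\qquad
\|u_e-u_*\|\le\frac{2\ell\|x_t\|}{1-\mu}\le gN .
\end{equation*}
Let $W^e$ be the function \eqref{ec:W} with reference $u_e$. Then $W^e(t_0)\le2N$. Moreover $\dot w=u-u_e+\omega^e$, with $\omega^e=d+\Delta(t,x_t,u(t))-\Delta(t,x_t,u_e(t))$, and
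\begin{equation*}
\|\omega^e\|\le\frac{gW^e}a\Big(\frac1\kappa+\mu\Big)\le\nu gW^e .
\end{equation*}
For $\eta>0$ take $r(t)=\max\{\eta,(1+2N+\eta)e^{-b\kappa(t-t_0)}-1\}$. Conditions \eqref{ec:barrier} hold as long as $W^e\le r$. By Proposition~\ref{prop:sta}, $W^e<r$ for all $t\ge t_0$. Letting $\eta\downarrow0$ proves (ii).
\end{IEEEproof}

\begin{obs}
Under (H1), controller \eqref{ec:control} uses only $x(t)$ and the running maximum $X(t)$. Unlike the controller of \cite{GCF}, it stores no delayed states. If $\rho$ is constant, it is a fixed gain STA that measures only $w$. Since the controllers differ, we make no claim that the time in (ii) is shorter than the one in \cite{GCF} for comparable gains.
\end{obs}

The design thus takes four steps:
\begin{enumerate}
\item Obtain $w$, $\cF$, $\gamma$ and $c_0$ from Proposition~\ref{prop:w}.
\item Find $\mu$ and $\rho\ge\|\cF\|$ satisfying Assumption~\ref{ass:delta}.
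\item Choose $\varepsilon$ as in \eqref{ec:eps}, reducing $\gamma$ if needed.
\item Apply \eqref{ec:sta} with the gain \eqref{ec:control}.
\end{enumerate}

\section{Prescribed-time sliding and limits of the redesign}
\label{sec:fixed}

The output of the STA has a square root singularity when its input crosses zero. If $\Delta$ involves past inputs, this singularity returns later as a non-Lipschitz perturbation and can break the sliding motion. To prevent this, we move the STA to an auxiliary loop and limit the rate of the applied control. The resulting structure is Levant's controller with prescribed convergence law, fed by an STA differentiator \cite{Levant1993,Levant1998}. What has to be shown is that gains computed from a short measurement work globally, for every $\mu<1$.

Fix $\tau>0$ and let $T:=h+2\tau$. On $[0,\tau]$ apply \eqref{ec:control}. At time $\tau$ compute
\begin{gather*}
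U:=\max_{[-h,\tau]}\|u\|,\qquad\Xi:=\max_{[0,\tau]}\|\xi_1(w)\|,\\
R:=1+4U+\frac{2\Xi}\tau+\ell(\tau)\big(\Xi+2\tau+4X(\tau)\big),\qquad\bar X:=4c_0R^2 .
\end{gather*}
Let $I_1=[\tau,T]$ and $I_j=[(j-1)T,jT]$ for $j\ge2$. On $I_j$ use the constants
\begin{equation*}
\begin{gathered}
L=\rho(jT,\bar X),\qquad\lambda=128LR+\frac{16R}\tau,\qquad\Lambda=\|\cA-B\cF\|\bar X+4\|B\|\lambda R,\\
M=\frac{L(2+3\Lambda)+3\lambda^2}{1-\mu},\qquad g=\sqrt{M/b},
\end{gathered}
\end{equation*}
which are nondecreasing in $j$. For $t\ge\tau$ the control is defined by
\begin{equation}
\label{ec:rate}
\dot u\in-M\sign\big(u-v+\lambda\sq{w}\big),\qquad\dot{\hat w}=u-v,
\end{equation}
where $v$ is the output of \eqref{ec:sta} with input $\sigma=w-\hat w$ and the constant gain $g$. We set $\hat w(\tau)=w(\tau)$ and $\zeta(\tau)=u(\tau)$. The signal $u$ is kept continuous at $\tau$, and $u,\hat w,\zeta$ are kept continuous at the times $jT$. Local solutions exist as before.

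\begin{theo}
\label{th:fixed}
Let the hypotheses of Theorem~\ref{th:sta} hold, with $\Delta$ allowed to depend on all of $u_t$. For every $\tau>0$ and all continuous initial data, every maximal solution under this controller is global. The control is continuous, and locally Lipschitz on $[\tau,\infty)$. Moreover
\begin{equation*}
w(t)=0\quad\text{and}\quad\|x_t\|\le\bar Xe^{-\gamma(t-T)}\qquad\text{for all }t\ge T=h+2\tau .
\end{equation*}
\end{theo}

\begin{IEEEproof}
\textit{Step 1: freezing the history.} Let $\bar x(s)=x(\max\{s,\tau\})$ and $\bar u(s)=u(\max\{s,\tau\})$. For $t\ge\tau$ put
\begin{align*}
D&:=\delta_z(t)+\cF\bar x_t+\Delta(t,\bar x_t,\bar u_t),\\
\omega&:=d+\cF(x_t-\bar x_t)+\Delta(t,x_t,u_t)-\Delta(t,\bar x_t,\bar u_t).
\end{align*}
Then $\dot w=u+D+\omega$ and $\dot\sigma=v+D+\omega$. The function $\bar x_\tau$ is constant, so Assumption~\ref{ass:delta} gives, for almost every $s\in[0,\tau]$,
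\begin{equation*}
\|\dot w(s)-D(\tau)\|\le3U+\ell(\tau)\big(\Xi+2\tau+4X(\tau)\big).
\end{equation*}
The mean of $\dot w$ over $[0,\tau]$ has norm at most $2\Xi/\tau$. Hence $\|u(\tau)+D(\tau)\|\le R$. Also $\|w\|\le R$ on $[0,\tau]$ and $\|\varphi\|\le R$.

\textit{Step 2: three envelopes.} For $0<\eta<1$ let
\begin{equation*}
r(t):=\max\big\{\eta,\ 2R\min\{1,(T-t)/\tau\}\big\},\qquad q:=u+D+\lambda w/r .
\end{equation*}
Then $r\le2R$, $r=2R$ on $[\tau,\tau+h]$, $r=\eta$ on $[T,\infty)$, and $|\dot r|\le\lambda/8$. Let $W$ be \eqref{ec:W} with reference $-D$. We prove by induction on $j$ that, for every $\eta$,
\begin{equation}
\label{ec:three}
\|w\|<r^2,\qquad\|q\|<\frac{\lambda r}2,\qquad W<\frac{\lambda r}{16g}\qquad\text{on }I_j .
\end{equation}
At $t=\tau$ this holds because $r=2R$, $\|w\|\le R$, $\|q\|\le R+\lambda/2$ and $W\le R/g$. For $j\ge2$, let $\eta\downarrow0$ in \eqref{ec:three} on $I_{j-1}$. This shows that $w$, $u+D$, $\sigma$ and $\zeta+D$ vanish at $(j-1)T$. So \eqref{ec:three} holds at the left end of $I_j$ with the new constants as well.

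Suppose that \eqref{ec:three} first fails at $t_1\in I_j$. Up to $t_1$, \eqref{ec:iss} gives $X\le\bar X$, so $\ell\le L$. The difference $\omega-d$ vanishes for $t\ge\tau+h$. Before that time its norm is at most $4LX(\tau)+2U\le LR=Lr/2$. Therefore, on $I_j$ and up to $t_1$,
\begin{equation*}
\|\omega\|\le L(r+r^2)+\frac{Lr}2\le4LRr\le\frac{\lambda r}{32},\qquad
\|\dot w\|=\Big\|q-\frac{\lambda w}r+\omega\Big\|\le2\lambda r .
\end{equation*}
By \eqref{ec:xdot}, and by the same bounds on the earlier intervals, $\bar x$ has Lipschitz constant at most $\Lambda$ up to $t_1$. By \eqref{ec:rate}, that of $\bar u$ is at most $M$. Assumption~\ref{ass:delta} now shows that $D$ is Lipschitz with
\begin{equation}
\label{ec:Ddot}
\|\dot D\|\le L(2+3\Lambda)+\mu M=M-3\lambda^2 .
\end{equation}

\textit{Step 3: no envelope is reached.} For $\tilde r=\lambda r/(16g)$ we have $\|\omega\|\le\nu g\tilde r$, $\|\dot D\|\le M=bg^2$ and $|\dot{\tilde r}|\le\lambda^2/(128g)\le bg$. By Proposition~\ref{prop:sta}, the third inequality in \eqref{ec:three} holds at $t_1$. In particular $\|v+D\|\le\lambda r/8$ by \eqref{ec:Wb}.

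Suppose that $w_i(t_1)=r^2(t_1)$. Just before $t_1$ we have $w_i\ge7r^2/8$, so
\begin{equation*}
\dot w_i\le\lambda r\Big(\frac12-\frac78+\frac1{32}\Big)<-\frac{\lambda r}4\le\frac{d}{dt}r^2 .
\end{equation*}
Thus the negative function $w_i-r^2$ is decreasing there and cannot reach zero.

Suppose that $q_i(t_1)=\lambda r(t_1)/2$. Since $|\sq{w_i}-w_i/r|\le r/4$ for $|w_i|\le r^2$, at $t_1$ we have
\begin{equation*}
u_i-v_i+\lambda\sq{w_i}=q_i-(v_i+D_i)+\lambda\Big(\sq{w_i}-\frac{w_i}r\Big)\ge\frac{\lambda r}8>0 .
\end{equation*}
Hence $\dot u_i=-M$ just before $t_1$. There, by \eqref{ec:Ddot},
\begin{equation*}
\dot q_i=-M+\dot D_i+\frac{\lambda\dot w_i}r-\frac{\lambda w_i\dot r}{r^2}\le-3\lambda^2+2\lambda^2+\frac{\lambda^2}8<\frac{\lambda\dot r}2,
\end{equation*}
which is again a contradiction. The negative boundaries are symmetric.

This proves \eqref{ec:three}. These bounds exclude finite escape, and letting $\eta\downarrow0$ gives $w=0$ on $[T,\infty)$. Since $\|w\|\le4R^2$ on $[0,T]$, the estimate for $x_t$ follows from \eqref{ec:iss}.
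\end{IEEEproof}

The bound in Theorem~\ref{th:fixed}, unlike the one in Theorem~\ref{th:sta}, does not vanish with the initial data. It asserts convergence, and we do not claim Lyapunov stability for this second controller. We now turn to the converse results.

\begin{theo}
\label{th:sharp}
(a) Suppose that \eqref{ec:rank} fails at some $s$ with $\re s\ge-\gamma$, where $\gamma\ge0$. Then for some $\varphi$ no input achieves $e^{\gamma t}x(t)\to0$.

(b) If $\mu=1$ is allowed in Assumption~\ref{ass:delta}, there is an admissible uncertainty for which no input achieves $x(t)\to0$.

(c) Consider controllers whose signal is continuous, and is locally absolutely continuous on open intervals where $w=0$. If $0\le T<h$, none of them achieves $w=0$ on $[T,\infty)$ for all continuous initial data and all uncertainties satisfying Assumption~\ref{ass:delta}.

(d) Consider $\dot x=u(t)+\mu u(t-h)$ with $0<\mu<1$ and $w=x\in\R$. Apply \eqref{ec:control} with a constant $\rho$ and any admissible $\gamma,\varepsilon,\kappa$. There are arbitrarily small Lipschitz initial data for which no solution has $w(t)=0$ for all large $t$.
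\end{theo}

\begin{IEEEproof}
(a) Take a nonzero row vector $q$ that annihilates the matrix in \eqref{ec:rank}. For every input, the function
\begin{equation*}
z(t)=qx(t)+\sum_{j=1}^mqA_j\int_{-h_j}^0e^{-s(\theta+h_j)}x(t+\theta)\,d\theta
\end{equation*}
satisfies $\dot z=sz$. A suitable $\varphi$ supported near $\theta=0$ gives $z(0)\ne0$.

(b) Take $d=0$, $\Delta=-u(t)$ and a constant $\delta_z\neq0$. Then $x\to0$ would imply $\dot x\to B\delta_z\ne0$, which is impossible.

(c) Let the first component $\varphi_1$ of $\varphi$ be nowhere differentiable, and let $\iota=(1,0,\dots,0)^T\in\R^k$. Let $(x^1,u^1)$ and $(x^2,u^2)$ be closed-loop solutions for $\delta=0$ and for $\delta=\Delta=x_1(t-h)\iota$, respectively. If both slide on $(T,h)$, then on that interval \eqref{ec:wdot} gives
\begin{equation*}
\varphi_1(t-h)\iota=u^1(t)-u^2(t)+\cF(x^1_t-x^2_t).
\end{equation*}
The difference $x^1-x^2$ is Lipschitz on $[-h,h]$, because it vanishes on $[-h,0]$. So the right side is locally absolutely continuous, a contradiction.

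(d) Take $\varphi=0$ and $\psi(\theta)=\max\{0,\alpha-h-\theta\}$ with a small $\alpha>0$. Then $u_*=0$ and $N=\alpha$, so $W(t)\le\alpha e^{-\gamma t}$ by \eqref{ec:decay}.

We first show that the solution is at rest at all multiples of $h$. Suppose $u(t-h)=0$ on an interval $[t',t'']$. Apply Proposition~\ref{prop:sta} there with $\omega=0$ and $r=\max\{\eta,W(t')+\eta-(t-t')\}$, which is allowed because $bg\ge1$. Letting $\eta\downarrow0$ gives $W=0$ on $[t'+W(t'),t'']$. Now put $l_{-1}=\alpha$ and $l_j=l_{j-1}+\alpha e^{-\gamma jh}$, and take $\alpha$ so small that all $l_j<h$. Since $u=0$ on $[-h+l_{-1},0]$, induction gives $W=0$, and thus $x=u=\zeta=0$, on $[jh+l_j,(j+1)h]$ for all $j\ge0$. Together with the initial data, $x(jh)=\zeta(jh)=0$ for all $j\ge0$.

Next suppose that $u((j-1)h+s)\sim cs^\beta$ as $s\downarrow0$, with $c\ne0$ and $0\le\beta<1$. This is true for $j=0$ with $\beta=0$. Since $\zeta(jh+s)=O(s)$,
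\begin{equation*}
\dot x(jh+s)=-2g\,\xi_1(x(jh+s))+\mu cs^\beta(1+o(1)).
\end{equation*}
The first term does not increase $|x|$, so $x(jh+s)=O(s^{1+\beta})$. That term is therefore $O(s^{(1+\beta)/2})=o(s^\beta)$. Hence
\begin{equation*}
x(jh+s)\sim\frac{\mu c}{1+\beta}s^{1+\beta},\qquad u(jh+s)\sim c's^{(1+\beta)/2},\quad c'\ne0 .
\end{equation*}
As $(1+\beta)/2<1$, the induction continues. So $x\ne0$ just after every multiple of $h$.
\end{IEEEproof}

Proposition~\ref{prop:w}, Theorem~\ref{th:fixed} and Theorem~\ref{th:sharp}(a),(b) give an exact criterion. Against the class of Assumption~\ref{ass:delta} with a given gain $\mu\geq0$, a continuous control can achieve finite-time sliding and convergence to the origin if and only if Assumption~\ref{ass:stab} holds and $\mu<1$.

\section{Example}
\label{sec:ex}

The following system violates both (H1) and (H2).

\begin{example}
Let $h=1$ and
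\begin{gather*}
\dot x_1(t)=x_1(t)+x_2(t-1),\qquad\dot x_2(t)=u(t)+\delta(t),\\
\delta(t)=\sin t+x_2(t)\,x_2(t-\tau_1(t))+0.3\,u(t-\tau_2).
\end{gather*}
The delays $\tau_1(t),\tau_2\in[0,1]$ are unknown, and $|\dot\tau_1|\le1$. The uncertainty depends on the actuated state and on the input, so (H2) fails.

If (H1) held, Proposition~\ref{prop:w}(b) would give a sliding variable $w=x_2+cx_1$. By \eqref{ec:iss}, the equation $\dot x_1=x_1-cx_1(t-1)$ would then have no characteristic root with $\re s\ge0$. But $s-1+ce^{-s}$ has a real root $s\ge0$ if $c\le1$. If $c>1$, choose $y\in(0,\pi)$ with $c=\frac y{\sin y}e^{1-y\cot y}$. Then $s=1-y\cot y+iy$ is a root with positive real part. So (H1) fails for every nominal feedback.

A sliding variable is obtained from the predictor \cite{Artstein1982}
\begin{equation*}
z(t):=e\,x_1(t)+\int_{-1}^0e^{-\theta}x_2(t+\theta)\,d\theta=x_1(t+1),\qquad\dot z=z+x_2 .
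\end{equation*}
Let $w=x_2+3z$. Then $\dot z=-2z+w$ and $\cF x_t=3(z+x_2)$, so $\|\cF\|\le6e<17$. Take $\gamma=1/2$, and let $S$ denote the maximum on the right of \eqref{ec:iss}. From $|z(0)|\le4.5\|\varphi\|$ we get
\begin{equation*}
e^{\gamma t}|z(t)|\le4.5S,\qquad e^{\gamma t}|x_2(t)|\le14.5S,\qquad e^{\gamma t}|x_1(t)|\le7.5S .
\end{equation*}
Hence \eqref{ec:iss} holds with $c_0=24$. Assumption~\ref{ass:delta} holds with $\mu=0.3$ and $\rho(t,R)=17+2R$, and \eqref{ec:eps} holds with $\varepsilon=1/4$.

For $\kappa\ge6272$, Theorem~\ref{th:sta} gives $\|x_t\|\le48Ne^{-t/2}$ for all initial data. Theorem~\ref{th:fixed} with $\tau=0.1$ gives $w(t)=0$ for all $t\ge1.2$. These gains are worst-case sufficient values and have not been optimized.
\end{example}

\section{Conclusions}
\label{sec:conc}

Super twisting based LR needs neither a functional of the form \eqref{ec:LK} nor a structural condition on the state dependence of the uncertainty. For matched Lipschitz uncertainty with known bounds, the exact requirements are stabilizability and an input gain below one. Delayed inputs in the uncertainty separate convergence from sliding. The STA keeps the former and can lose the latter, and a rate limiter restores sliding from any prescribed time larger than $h$.

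The gains are conservative and never decrease within a phase of the design. Measurement noise, actuator dynamics and time-varying uncertain input matrices have not been addressed.

\appendices
\section{Proof of Proposition \ref{prop:w}}

We use two classical facts.
\begin{itemize}
\item[(F1)] If \eqref{ec:rank} holds for $\re s\ge0$, there is a bounded linear $\cK:C_n\to\R^k$ such that all characteristic roots of $\dot x=(\cA+B\cK)x_t$ have negative real part \cite{Pandolfi1975,Olbrot1978}. Applied to $e^{\gamma t}x(t)$, this gives the same statement with the line $\re s=-\gamma$ in place of the imaginary axis.
\item[(F2)] A linear autonomous retarded equation has finitely many characteristic roots in each right half-plane. If all of them satisfy $\re s<-\gamma$, then for some $\gamma'>\gamma$ its fundamental matrix is $O(e^{-\gamma't})$ and its solutions are $O(e^{-\gamma't}\|x_0\|)$. Forced solutions are given by the variation of constants formula \cite{Hale1993}.
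\end{itemize}
By the equation itself, the derivatives for $t>0$ obey the same bounds. The first statement of (F2) also shows that Assumption~\ref{ass:stab} extends to $\re s\ge-\gamma$ for small $\gamma>0$.

\textit{Construction in case (a).} Take $\cK$ from (F1), with all roots in $\re s<-\gamma$. Let $\Phi$ be the fundamental matrix of this closed loop, and $z(\cdot;\phi)$ its solution with initial function $\phi$. Define
\begin{equation}
\label{ec:C}
\begin{gathered}
V(\phi):=\int_0^\infty e^{2\gamma s}z^T(s;\phi)z(s;\phi)\,ds,\qquad
\Gamma:=\int_0^\infty e^{2\gamma s}B^T\Phi^T(s)\Phi(s)B\,ds,\\
\cC\phi:=\Gamma^{-1}\int_0^\infty e^{2\gamma s}B^T\Phi^T(s)z(s;\phi)\,ds .
\end{gathered}
\end{equation}
Here $\Gamma>0$, because $\Phi(0)=I$ and $\rank B=k$. Along $\dot x=\cA x_t+Bf$ put $\tilde f=f-\cK x_t$. Variation of constants gives
\begin{equation*}
Y(t,s):=z(s;x_t)=z(t+s;\varphi)+\int_0^t\Phi(t+s-t')B\tilde f(t')\,dt',
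\end{equation*}
so $\partial_tY=\partial_sY+\Phi(s)B\tilde f(t)$. By (F2) we may differentiate under the integrals in \eqref{ec:C}. This yields \eqref{ec:wdot} with the bounded operator
\begin{equation*}
\cF\phi=\Gamma^{-1}\int_0^\infty e^{2\gamma s}B^T\Phi^T(s)\dot z(s;\phi)\,ds-\cK\phi,
\end{equation*}
and, after an integration by parts,
\begin{equation*}
\dot V=-2\gamma V-x^Tx+2w^T\Gamma\tilde f .
\end{equation*}

\textit{Construction in case (b).} Put $\Gamma=B^TPB$. Then \eqref{ec:wdot} holds with $\cF=\Gamma^{-1}B^TP\cA$. The input affects the derivative of \eqref{ec:LK} only through the quadratic term. Hence, as in \cite{GCF},
\begin{equation*}
\dot V\le-\alpha_3\|x\|^2+2w^T\Gamma(f-\cK x_t).
\end{equation*}
In this case set $\gamma=0$ in the next paragraph.

\textit{The estimate \eqref{ec:iss}.} In both cases $V\ge0$, so $e^{\gamma t}x(t)$ is square integrable along every solution with continuous $f$ and $w\equiv0$. Let $\cH:=\cA-B(\cF+(\gamma+1)\cC)$. Solutions of $\dot x=\cH x_t$ satisfy $\dot w=-(\gamma+1)w$. Suppose that $e^{st}q$, with $q\ne0$ and $\re s\ge-\gamma$, is such a solution. Its sliding variable is a constant vector times $e^{st}$, and $s\ne-(\gamma+1)$, so $w\equiv0$. Considering real and imaginary parts, we find that $e^{(\gamma+s)t}q$ is square integrable, which is false.

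Thus (F2) applies to $\cH$ with some $\gamma'>\gamma$. Let $\Psi$ be its fundamental matrix and $z_{\cH}$ its solution from $\varphi$. Every solution of $\dot x=\cA x_t+Bf$ satisfies $\dot x=\cH x_t+B(\dot w+(\gamma+1)w)$. Variation of constants and integration by parts give
\begin{equation*}
x(t)=z_{\cH}(t)+Bw(t)-\Psi(t)Bw(0)+\int_0^t\big(\dot\Psi+(\gamma+1)\Psi\big)(t-s)\,Bw(s)\,ds .
\end{equation*}
This implies \eqref{ec:iss} for every positive rate below $\gamma'$, and proves both (a) and (b). \hfill$\blacksquare$

\section{An envelope estimate for the STA}

\begin{propo}
\label{prop:sta}
On $[t_0,t_1]$, $t_0<t_1$, let $g>0$, $r>0$ and $u_*$ be Lipschitz, with $g$ nondecreasing. Let $\dot\sigma=v-u_*+\omega$, where $v$ is given by \eqref{ec:sta} and $\omega$ is measurable. Suppose that \eqref{ec:barrier} holds almost everywhere and that $W<r$ on $[t_0,t_1)$. Then $W(t_1)<r(t_1)$.
\end{propo}

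\begin{IEEEproof}
Suppose that $W_i(t_1)=r(t_1)$ for some $i$, and drop the index $i$.

We first note that $\sigma\ne0$ on some interval $J=(t',t_1)$. This is clear if $\sigma(t_1)\neq0$. If $\sigma(t_1)=0$, then $|v-u_*|=gr$ at $t_1$. Since $|\omega|\le\nu gr$ and $\nu<1$, the derivative $\dot\sigma$ has a fixed sign almost everywhere near $t_1$. So $\sigma$ is strictly monotone there, which proves the claim. Shrinking $J$, we may also assume that $W\ge(1+\nu)r/2$ on $J$.

On $J$ put
\begin{equation*}
\xi=\xi_1(\sigma),\qquad\xi'=1+\frac1{2|\sigma|^{1/2}},\qquad p=\frac{v-u_*}g+\xi .
\end{equation*}
Then $\xi_2(\sigma)=\xi'\xi$ and $gp=\zeta-g\xi-u_*$. When $gp$ is differentiated, the term $\dot g\xi$ in \eqref{ec:sta} cancels, and we obtain
\begin{equation*}
\dot\xi=\xi'\big(g(p-\xi)+\omega\big),\qquad
\dot p=-\xi'\big(g(p-a^2\xi)+\omega\big)-\frac{\dot u_*}g-\frac{\dot g}g\,p .
\end{equation*}
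For $p_\pm=p\pm a\xi$ this becomes
\begin{equation}
\label{ec:diag}
\dot p_\pm=-(1\mp a)\,\xi'\,(gp_\pm+\omega)-\frac{\dot u_*}g-\frac{\dot g}g\,p .
\end{equation}

The function $W=|p|+a|\xi|$ is the maximum of the four locally Lipschitz functions $\varsigma p_\pm$, $\varsigma\in\{-1,1\}$. Almost everywhere its derivative equals that of any function attaining the maximum. For such a function $\varsigma p=|p|$, so the last term in \eqref{ec:diag} contributes $-\dot g|p|/g\le0$. On $J$ we also have
\begin{equation*}
gW-|\omega|\ge\frac{1-\nu}2\,gr=\frac{\varepsilon gr}{4a},\qquad
\xi'\ge1+\frac a{2r}\ge\frac{a(1+r)}{2r},
\end{equation*}
the latter because $|\sigma|^{1/2}\le|\xi|\le r/a$. Since $1\mp a\ge\varepsilon$, equation \eqref{ec:diag} gives
\begin{equation*}
\dot W\le-\varepsilon\xi'(gW-|\omega|)+bg\le-\frac{\varepsilon^2}8\,g(1+r)+bg\le-bg(1+r)\le\dot r
\end{equation*}
almost everywhere on $J$. Thus $W-r$ is negative and nonincreasing on $J$. By continuity $W(t_1)<r(t_1)$, a contradiction.
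\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{Gutman1979} S. Gutman, ``Uncertain dynamical systems---a Lyapunov min-max approach,'' \emph{IEEE Trans. Autom. Control}, vol. 24, pp. 437--443, 1979.
\bibitem{Thowsen1983} A. Thowsen, ``Uniform ultimate boundedness of the solutions of uncertain dynamic delay systems with state-dependent and memoryless feedback control,'' \emph{Int. J. Control}, vol. 37, pp. 1135--1143, 1983.
\bibitem{GCF} M. A. Gomez, C. D. Cruz-Ancona, and L. Fridman, ``Super twisting based Lyapunov redesign for uncertain linear delay systems,'' \emph{IEEE Trans. Autom. Control}, vol. 68, pp. 1107--1113, 2023. Statements are quoted from the arXiv version of July 2021.
\bibitem{Levant1993} A. Levant, ``Sliding order and sliding accuracy in sliding mode control,'' \emph{Int. J. Control}, vol. 58, pp. 1247--1263, 1993.
\bibitem{Gonzalez2012} T. Gonzalez, J. A. Moreno, and L. Fridman, ``Variable gain super-twisting sliding mode control,'' \emph{IEEE Trans. Autom. Control}, vol. 57, pp. 2100--2105, 2012.
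\bibitem{Castillo2018} I. Castillo, L. Fridman, and J. A. Moreno, ``Super-twisting algorithm in presence of time and state dependent perturbations,'' \emph{Int. J. Control}, vol. 91, pp. 2535--2548, 2018.
\bibitem{Haimovich2022} H. Haimovich, L. Fridman, and J. A. Moreno, ``Generalized super-twisting for control under time- and state-dependent perturbations: Breaking the algebraic loop,'' \emph{IEEE Trans. Autom. Control}, vol. 67, pp. 5646--5652, 2022.
\bibitem{Moreno2022} J. A. Moreno, H. R\'ios, L. Ovalle, and L. Fridman, ``Multivariable super-twisting algorithm for systems with uncertain input matrix and perturbations,'' \emph{IEEE Trans. Autom. Control}, vol. 67, pp. 6716--6722, 2022.
\bibitem{Geromel2025} J. C. Geromel, E. V. L. Nunes, and L. Hsu, ``Multivariable generalized super-twisting algorithm robust control of linear time-invariant systems,'' arXiv:2502.18868, 2025.
\bibitem{Nunes2026} E. V. L. Nunes and L. Hsu, ``Householder-based design of multivariable super-twisting algorithm,'' arXiv:2612.10115, 2026.
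\bibitem{Pinto2025} H. Pinto, T. R. Oliveira, and L. Hsu, ``Sliding mode control for uncertain systems with time-varying delays via predictor feedback and super-twisting observer,'' arXiv:2507.21281, 2025.
\bibitem{Athmouni2026} N. Athmouni, N. Brahmia, T. Fajraoui, and F. Mabrouk, ``$\beta$-exponential stability of time-delay systems based on sliding mode control,'' \emph{Kybernetika}, vol. 62, pp. 99--114, 2026.
\bibitem{Su1996} W.-C. Su, S. V. Drakunov, and \"U. \"Ozg\"uner, ``Constructing discontinuity surfaces for variable structure systems: A Lyapunov approach,'' \emph{Automatica}, vol. 32, pp. 925--928, 1996.
\bibitem{Kharitonov2003} V. L. Kharitonov and A. P. Zhabko, ``Lyapunov-Krasovskii approach to the robust stability analysis of time-delay systems,'' \emph{Automatica}, vol. 39, pp. 15--20, 2003.
\bibitem{Rodriguez2015} L. Rodr\'iguez-Guerrero, S. Mondi\'e, and O. Santos-S\'anchez, ``Guaranteed cost control using Lyapunov redesign for uncertain linear time delay systems,'' \emph{IFAC-PapersOnLine}, vol. 48, no. 12, 2015.
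\bibitem{MorenoOsorio2012} J. A. Moreno and M. Osorio, ``Strict Lyapunov functions for the super-twisting algorithm,'' \emph{IEEE Trans. Autom. Control}, vol. 57, pp. 1035--1040, 2012.
\bibitem{Edwards2016} C. Edwards and Y. B. Shtessel, ``Adaptive continuous higher order sliding mode control,'' \emph{Automatica}, vol. 65, pp. 183--190, 2016.
\bibitem{Levant1998} A. Levant, ``Robust exact differentiation via sliding mode technique,'' \emph{Automatica}, vol. 34, pp. 379--384, 1998.
\bibitem{Artstein1982} Z. Artstein, ``Linear systems with delayed controls: A reduction,'' \emph{IEEE Trans. Autom. Control}, vol. 27, pp. 869--879, 1982.
\bibitem{Pandolfi1975} L. Pandolfi, ``On feedback stabilization of functional differential equations,'' \emph{Boll. Un. Mat. Ital. (4)}, vol. 11, suppl., pp. 626--635, 1975.
\bibitem{Olbrot1978} A. W. Olbrot, ``Stabilizability, detectability, and spectrum assignment for linear autonomous systems with general time delays,'' \emph{IEEE Trans. Autom. Control}, vol. 23, pp. 887--890, 1978.
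\bibitem{Hale1993} J. K. Hale and S. M. Verduyn Lunel, \emph{Introduction to Functional Differential Equations}. New York: Springer, 1993.
\end{thebibliography}

\end{document}
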